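# Isotonic Prediction-Powered Inference with a Near-Optimal Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic-calibrated prediction-powered inference estimates a population mean by fitting a monotone transformation of a prediction score on $n$ labeled observations and averaging it over the labeled and unlabeled samples. Van der Laan and van der Laan (2026) proved that this estimator is asymptotically linear with remainder $O_p(n^{-2/3})$, assuming a bounded regression function, a bounded fit, and sub-exponential errors. We improve both the hypotheses and the conclusion of their theorem. Asymptotic linearity and Wald inference hold whenever the outcome has a finite second moment. For sub-exponential outcomes, the root mean square of the remainder is at most $n^{-5/6}$, up to logarithmic factors. This bound holds in finite samples for every score, without smoothness, correct specification, or sample splitting. We also show that no estimator can improve the exponent $5/6$.

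## 1 Introduction

Consider estimating the mean of an outcome $Y$ from $n$ labeled pairs $(X_i,Y_i)$ and $N$ unlabeled covariate vectors, with the help of a fixed prediction score $m(X)$. Augmented inverse-probability weighting (AIPW; Robins et al., 1994) and prediction-powered inference (PPI; Angelopoulos et al., 2023) use the score as a regression adjustment. Their precision depends on how closely it tracks the conditional mean of $Y$.

Van der Laan and van der Laan (2026) first calibrate the score by isotonic regression on the labeled sample. Their main theorem shows that the resulting plug-in estimator equals the AIPW estimator with the best monotone adjustment, up to a remainder $O_p(n^{-2/3})$. Relative to the standard error, this remainder decays only like $n^{-1/6}$. Their conditions also exclude unbounded regression functions, and hence the Gaussian linear model.

The rate $n^{-2/3}$ comes from an empirical-process bound over all monotone functions near the population fit. A fit computed on independent data would leave a remainder of order $n^{-5/6}$. We ask whether the gap is a real cost of using each label twice.

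**Contributions.** We prove three results.

First, the estimator is asymptotically linear, and its Wald interval is valid, under the sole moment condition $EY^2<\infty$ (Theorem 1).

Second, the remainder is at most $n^{-5/6}\log^3n$ in root mean square for bounded outcomes, and $n^{-5/6}\log^4n$ for sub-exponential outcomes (Theorem 2). The second case covers every distribution allowed by the earlier theorem. The main step is a distribution-free bound on the integrated bias of isotonic regression.

Third, every estimator has a worst-case remainder of order at least $n^{-5/6}$ (Theorem 3). Reusing the labels therefore costs at most a logarithmic factor in the worst case.

Section 2 describes the model and Section 3 states the results. The appendices contain the proofs.

### 1.1 Related work

**Calibrated and cross-fitted PPI.** The closest result is Theorem 1 of van der Laan and van der Laan (2026), which builds on calibrated debiased machine learning (van der Laan et al., 2024). Cross-fitting avoids label reuse (Zrnic and Candès, 2024) and is a standard route to fast remainder rates (Newey and Robins, 2018). Without sample splitting, Chen et al. (2022) obtain asymptotic normality from stability conditions, and Lee and Kim (2026) use a variance correction for linear smoothers. We analyze the isotonic plug-in estimator without modifying it.

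**Functionals of monotone estimators.** Mukherjee and Sen (2019) prove first-order efficiency of plug-in functionals of the Grenander estimator. Under smoothness and strict monotonicity, averaging over about $n^{1/3}$ nearly independent blocks is known to gain a factor $n^{-1/6}$ in the fluctuations of the $L_1$ error (Groeneboom et al., 1999). Banerjee et al. (2019) and Dai et al. (2020) bound the pointwise bias of isotonic regression under similar conditions. We allow arbitrary regression functions, atoms in the score, and degenerate noise. Distribution-free results on calibration error (Allen et al., 2025; Rossellini et al., 2026) concern a different quantity.

**Techniques.** We use the description of isotonic level sets as minimizers of partial sums (Groeneboom, 1985; Robertson et al., 1988), the inequality of Efron and Stein (1981), and the Mecke formula (Last and Penrose, 2017). Lemma 6 adapts the idea behind the concentration inequalities of Stein's method (Chen et al., 2011). The lower bound uses a hypercube prior in the manner of Assouad (1983).

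## 2 Two-Sample Setup

### 2.1 Data and notation

Write $T=m(X)$, let $P$ be the law of $(T,Y)$, and let $\psi_0=EY$. The labeled and unlabeled empirical measures are $\mathbb P_n$ and $\mathbb P^U_N$, and $\rho_n=n/(n+N)$. We write $Qg=\int g\,dQ$ and $\|Z\|_2=(EZ^2)^{1/2}$.

**Assumption 1 (Sampling).** The labeled pairs are i.i.d., and $EY^2<\infty$. The unlabeled covariates form an independent i.i.d. sample from the same covariate distribution.

### 2.2 Review of AIPW and isotonic-calibrated PPI

The AIPW estimator with adjustment $f(T)$ is
$$
\widehat\psi(f)=\mathbb P_nY+(1-\rho_n)(\mathbb P^U_N-\mathbb P_n)f .
$$
For fixed square-integrable $f$ it is unbiased, and
$$
n\operatorname{Var}\widehat\psi(f)=\rho_n\operatorname{Var}Y+(1-\rho_n)\operatorname{Var}\{Y-f(T)\}. \tag{1}
$$
Let $f_0(T)$ be the $L^2(P)$ projection of $Y$ onto the nondecreasing functions of $T$. This class is closed under adding constants, so $f_0$ minimizes (1) over it.

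Let $\hat f$ be the isotonic least-squares fit to the labeled pairs. It is interpolated linearly between observed scores and held constant beyond them. Since $\mathbb P_n\hat f=\mathbb P_nY$, the isotonic-calibrated PPI estimator satisfies
$$
\widehat\psi_{\rm iso}:=\rho_n\mathbb P_n\hat f+(1-\rho_n)\mathbb P^U_N\hat f=\widehat\psi(\hat f).
$$
Define the influence pair $D_n^U=(1-\rho_n)(f_0-\psi_0)$ and $D_n^L=Y-\psi_0-D^U_n$. Then
$$
\widehat\psi_{\rm iso}-\psi_0=\mathbb P_nD_n^L+\mathbb P_N^UD_n^U+R_{n,N},
$$
where
$$
R_{n,N}=\widehat\psi_{\rm iso}-\widehat\psi(f_0)=(1-\rho_n)(\mathbb P^U_N-\mathbb P_n)(\hat f-f_0). \tag{2}
$$
Conditioning on the labeled sample $\mathcal D_L$ gives
$$
E[R_{n,N}^2\mid\mathcal D_L]\le(1-\rho_n)\Big[\{(\mathbb P_n-P)(\hat f-f_0)\}^2+n^{-1}P(\hat f-f_0)^2\Big]. \tag{3}
$$

Van der Laan and van der Laan (2026, Theorem 1) obtain $R_{n,N}=O_p(n^{-2/3})$ when $\rho_n\to\rho_0<1$. They assume that $E[Y\mid T]$ is bounded, that $\sup|\hat f|=O_p(1)$, and that $Y-E[Y\mid T]$ is uniformly sub-exponential given $T$.

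## 3 Theory for the isotonic plug-in estimator

### 3.1 Asymptotic normality and inference under a second moment

The first-order theory needs none of those three conditions.

**Theorem 1 (Asymptotic linearity).** *Under Assumption 1, as $n\to\infty$ with any $N=N_n\ge1$,*
$$
(P+\mathbb P_n)(\hat f-f_0)^2=o_p(1),\qquad R_{n,N}=o_p(n^{-1/2}).
$$

**Corollary 1 (Wald inference).** *Suppose also that $\rho_n\to\rho_0<1$ and that the limit $\sigma_0^2$ of (1) at $f=f_0$ is positive. With empirical variances over the two samples, set*
$$
\hat\sigma^2=\widehat{\operatorname{Var}}_L\{Y-(1-\rho_n)\hat f\}+\rho_n(1-\rho_n)\widehat{\operatorname{Var}}_U(\hat f).
$$
*Then $\sqrt n(\widehat\psi_{\rm iso}-\psi_0)/\hat\sigma\rightsquigarrow N(0,1)$.*

The moment condition cannot be weakened in general, since for a constant score $\widehat\psi_{\rm iso}$ is the sample mean.

### 3.2 Finite-sample size of the remainder

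The next theorem is our main result. It places no condition on the score or on its relation to the outcome.

**Theorem 2 (Remainder bound).** *There is a universal constant $C$ such that the following hold under Assumption 1, for all $n\ge2$ and $N\ge1$.*

*(i) If $|Y|\le b$, then*
$$
\|R_{n,N}\|_2\le Cb\sqrt{1-\rho_n}\;n^{-5/6}\log^3n .
$$

*(ii) If $Ee^{|Y|/b}\le2$, the same bound holds with $\log^4n$ in place of $\log^3n$.*

*(iii) If $E|Y|^p<\infty$ for some $p\geq2$, then $R_{n,N}=O_p(n^{-5/6+1/p}\log^3n)$ as $n\to\infty$.*

The conditions of the earlier theorem imply the hypothesis of (ii). Part (iii) improves on $n^{-2/3}$ as soon as $p>6$. The triangle inequality turns the asymptotic comparison with other monotone adjustments into a finite-sample one.

**Corollary 2 (Finite-sample efficiency).** *If $|Y|\le b$, then for every nondecreasing square-integrable $f$,*
$$
\|\widehat\psi_{\rm iso}-\psi_0\|_2\le\|\widehat\psi(f)-\psi_0\|_2+Cb\,n^{-5/6}\log^3n .
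$$

The comparators include the labeled mean and, for a square-integrable score, AIPW and PPI.

We prove Theorem 2 by treating the variance and the mean of $(\mathbb P_n-P)(\hat f-f_0)$ separately. The variance is controlled by the gap between test and training error (Appendix C). The mean is the average influence of an observation on its own fitted value, and bounding these influences one at a time loses too much. Appendix D shows that they nearly cancel, because residuals sum to zero on each fitted block.

### 3.3 Optimality of the exponent

Let $\mathcal P$ be the set of laws with $Y\in\{0,1\}$, $X=T$, and $E[Y\mid T]$ nondecreasing. As in (2), the remainder of an estimator $\widetilde\psi$ is $\widetilde\psi-\widehat\psi(f_0)$.

**Theorem 3 (Lower bound).** *There is a universal $c>0$ such that, for all $n\ge2$, $N\ge1$, and every estimator $\widetilde\psi$ based on the two samples,*
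$$
\sup_{P\in\mathcal P}\|\widetilde\psi-\widehat\psi(f_0)\|_2\ge c\sqrt{1-\rho_n}\;n^{-5/6}.
$$

Parts (i) and (ii) of Theorem 2 are thus sharp in both $n$ and $N$, up to the logarithmic factors.

## 4 Conclusion

Isotonic-calibrated PPI gives valid first-order inference under the same moment condition as the sample mean. For light-tailed outcomes, it approximates the best monotone AIPW estimator at the optimal polynomial rate without splitting the sample. We have not determined whether any logarithmic factor is necessary, and we do not claim that the exponent in Theorem 2(iii) is optimal.

## References

Allen, S., et al. (2025). In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.

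Banerjee, M., Durot, C., and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* 47.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Chen, Q., Syrgkanis, V., and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. *NeurIPS*.

Dai, R., Song, H., Barber, R. F., and Raskutti, G. (2020). The bias of isotonic regression. *Electron. J. Stat.* 14.

Efron, B., and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.

Groeneboom, P. (1985). Estimating a monotone density. *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II.

Groeneboom, P., Hooghiemstra, G., and Lopuhaä, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* 27.

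Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, S. Y., and Kim, J. K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.

Mukherjee, R., and Sen, B. (2019). On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. *Electron. J. Stat.* 13.

Newey, W. K., and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robertson, T., Wright, F. T., and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Rossellini, R., Barber, R. F., Ren, Z., and Soloff, J. A. (2026). An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301.

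van der Laan, L., Luedtke, A., and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Laan, L., and van der Laan, M. (2026). "Calibeating" prediction-powered inference. arXiv:2604.21260.

Zrnic, T., and Candès, E. J. (2024). Cross-prediction-powered inference. *Proc. Natl. Acad. Sci.* 121.

## A Supporting lemmas

**Conventions.** We write $L=\log n$. The constants in $\lesssim$, $C$, and $c$ are universal. An *upper set* is an interval that is unbounded above, or the empty set. A set of scores is identified with its indicator. We fix a nondecreasing version of $f_0$, which may be infinite on a null set.

**Lemma 1 (Residual inequalities).** *Let $(Q,f)$ be $(P,f_0)$ or $(\mathbb P_n,\hat f)$. Then $Q[(Y-f)1_U]\le0$ for every upper set $U$. Equality holds when $U$ is $\mathbb R$, $\{f>a\}$, or $\{f\ge a\}$.*

*Proof.* The inequality is the first-order condition along $f+\epsilon1_U$, $\epsilon\ge0$. If $\phi$ is bounded and Lipschitz, then $f+\epsilon\phi(f)$ is nondecreasing for small $\epsilon$ of either sign. Hence $Q[(Y-f)\phi(f)]=0$, and dominated convergence gives the equalities. ∎

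**Lemma 2 (Nested intervals).** *Let $\mathcal I$ be a fixed family of intervals totally ordered by inclusion, and let $h$ be a function of $(T,Y)$. Then*
$$
E\sup_{I\in\mathcal I}|(\mathbb P_n-P)h1_I|\lesssim(Ph^2/n)^{1/2}.
$$
*If $|h|\le1$ and $0<\epsilon\le1$, then*
$$
E\sup_{I\in\mathcal I}\big\{|(\mathbb P_n-P)h1_I|-\epsilon P(I)\big\}_+\lesssim(n\epsilon)^{-1}.
$$

*Proof.* Let $I^*$ be the union of the family. After symmetrization, the supremum is bounded by a maximum of Rademacher partial sums. The Doob and Khintchine inequalities give, for $p\in\{2,4\}$,
$$
E\sup_I|(\mathbb P_n-P)h1_I|^p\lesssim n^{-p/2}E(\mathbb P_nh^21_{I^*})^{p/2}.
$$
The case $p=2$ proves the first claim.

For the second, set $s_j=2^j/(n\epsilon^2)\ge1/n$. Let $M_j$ be the supremum of $|(\mathbb P_n-P)h1_I|$ over $P(I)\le s_j$. Then $EM_j^4\lesssim s_j^2/n^2$. The quantity to be bounded is at most $M_0+\sum_{j\ge1}M_j^4/(\epsilon s_{j-1})^3$, whose expectation is $\lesssim(n\epsilon)^{-1}$. ∎

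For a fixed upper set $U_0$, the symmetric differences $U\triangle U_0$ with upper sets $U$ form two nested families. Lemma 2 therefore applies to them.

## B Proof of asymptotic linearity

*Proof of Theorem 1.* Rescale so that $EY^2\le1$. Then $Pf_0^2\le1$ and $P(Y-f_0)^2\le1$. Set
$$
U_a=\{f_0>a\},\qquad \hat U_a=\{\hat f>a\},\qquad I_a=U_a\triangle\hat U_a .
$$
By Lemma 1, $\hat U_a$ maximizes $\mathbb P_n[(Y-a)1_U]$ over upper sets. Also $(f_0-a)(1_{\hat U_a}-1_{U_a})=-|f_0-a|1_{I_a}$. Applying Lemma 1 for $P$ as well, we obtain for all $a$
$$
\mathbb P_n[|f_0-a|1_{I_a}]\le\mathbb P_n[(Y-f_0)(1_{\hat U_a}-1_{U_a})]\le\Omega, \tag{4}
$$
where $\Omega=2\sup_U|(\mathbb P_n-P)(Y-f_0)1_U|$. Lemma 2 gives $E\Omega\lesssim n^{-1/2}$.

Fix $x\in(0,1/4]$, put $\alpha=x\sqrt n$, and consider the band $H=\{\alpha/2<|a|\le\alpha\}$. Let $\delta=\alpha\sqrt x/4$. By (4), $\mathbb P_n(I_a)\le\mathbb P_n\{|f_0-a|\le\delta\}+\Omega/\delta$. Fubini's theorem and Chebyshev's inequality yield
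$$
E\int_H\mathbb P_n(I_a)\,da\le2\delta P(|f_0|\ge\alpha/4)+\alpha E\Omega/\delta\lesssim(nx)^{-1/2}.
$$
Let $\epsilon=x^{3/4}\le1/2$. By Lemma 2,
$$
|(\mathbb P_n-P)I_a|\le\epsilon P(I_a)+\Gamma_a,\qquad E\int_H\Gamma_a\,da\lesssim\frac{\alpha}{n\epsilon}=x^{1/4}n^{-1/2}.
$$
In particular $P(I_a)\le2\mathbb P_n(I_a)+2\Gamma_a$. It follows that
$$
\sqrt n\,E\int_H|(\mathbb P_n-P)I_a|\,da\lesssim x^{1/4},\qquad E\int_H|a|\,(P+\mathbb P_n)(I_a)\,da\lesssim x^{1/2}. \tag{5}
$$

Fix $\eta\in(0,1/4]$, and let $[\cdot]$ denote clipping to the interval with endpoints $\pm\eta\sqrt n$. The function $g=[\hat f]-[f_0]$ satisfies
$$
g=\int_{|a|\le\eta\sqrt n}(1_{\hat U_a}-1_{U_a})\,da,\qquad g^2\le4\int_{|a|\le\eta\sqrt n}|a|1_{I_a}\,da .
$$
Summing (5) over $x=\eta,\eta/2,\dots$ gives
$$
\sqrt n\,E|(\mathbb P_n-P)g|\lesssim\eta^{1/4},\qquad E(P+\mathbb P_n)g^2\lesssim\eta^{1/2}.
$$
Since $nP(|Y|>\eta\sqrt n)\to0$, we have $[\hat f]=\hat f$ with probability tending to one. On that event, $\hat f-f_0$ differs from $g$ by the deterministic function $[f_0]-f_0$, which tends to zero in $L^2(P)$. Letting $n\to\infty$ and then $\eta\to0$ shows that
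$$
\sqrt n(\mathbb P_n-P)(\hat f-f_0)=o_p(1),\qquad(P+\mathbb P_n)(\hat f-f_0)^2=o_p(1).
$$
The claim for $R_{n,N}$ follows from (3). ∎

*Proof of Corollary 1.* Theorem 1 and the central limit theorem in each sample give $\sqrt n(\widehat\psi_{\rm iso}-\psi_0)\rightsquigarrow N(0,\sigma_0^2)$. The conditional Markov inequality gives $\mathbb P^U_N(\hat f-f_0)^2=o_p(1)$. Empirical standard deviations are 1-Lipschitz in the empirical $L^2$ norm, so replacing $\hat f$ by $f_0$ changes $\hat\sigma$ by $o_p(1)$. The law of large numbers and Slutsky's theorem finish the proof. ∎

## C Variance of the remainder

In Appendices C and D, assume $0\le Y\le1$ and take $0\le f_0\le1$. Let $\check f_n(t)$ be the fitted value at the largest observed score not exceeding $t$, or $0$ if there is none. Define
$$
G_n=n(\mathbb P_n-P)(\check f_n-f_0).
$$
By the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), there is an event $\mathcal E_n$ of probability at least $1-n^{-10}$ on which
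$$
n|(\mathbb P_n-P)I|\lesssim\sqrt{Ln\mathbb P_n(I)}+L\quad\text{for all intervals }I. \tag{6}
$$
A *gap* is a maximal open interval containing no observed score. Its *rise* is the difference between the fitted values at its ends, with values $0$ and $1$ assigned to $-\infty$ and $+\infty$. The rises sum to one. On $\mathcal E_n$, every gap has $P$-mass $\lesssim L/n$, and so
$$
P|\hat f-\check f_n|\lesssim L/n\quad\text{on }\mathcal E_n. \tag{7}
$$

**Lemma 3 (Test and training error).** *Let*
$$
\omega_n=\{Y_{n+1}-\check f_n(T_{n+1})\}^2-\{Y_{n+1}-\check f_{n+1}(T_{n+1})\}^2 .
$$
*Then $E(P+\mathbb P_n)(\check f_n-f_0)^2\lesssim n^{-2/3}$ and $E\omega_n\lesssim n^{-2/3}$.*

*Proof.* Let $\ell_n=(Y-\check f_n)^2-(Y-f_0)^2$ and $\kappa_n=(P-\mathbb P_n)\ell_n$. The projection inequalities give
$$
P\ell_n\ge P(\check f_n-f_0)^2,\qquad-\mathbb P_n\ell_n\ge\mathbb P_n(\check f_n-f_0)^2 .
$$
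Moreover $\ell_n=-2\int_0^1(Y-a)(1\{\check f_n>a\}-1\{f_0>a\})\,da$. Applying Lemma 2 at each $a$ with $h=Y-a$ gives
$$
E\kappa_n\le2\epsilon\,EP|\check f_n-f_0|+C/(n\epsilon)\le2\epsilon\sqrt{E\kappa_n}+C/(n\epsilon).
$$
With $\epsilon=n^{-1/3}$ this yields $E\kappa_n\lesssim n^{-2/3}$, which proves the first claim. By exchangeability, $E\omega_n=EP\ell_n-E\mathbb P_{n+1}\ell_{n+1}\le E\kappa_n+E\kappa_{n+1}$. ∎

**Lemma 4 (Adding one observation).** *For $n\ge2$,*
$$
E(G_{n+1}-G_n)^2\lesssim L^2n^{-2/3},\qquad\operatorname{Var}(G_n)\lesssim L^2n^{1/3}.
$$

*Proof.* Write $(t,y)=(T_{n+1},Y_{n+1})$. Then
$$
G_{n+1}-G_n=(\check f_{n+1}-f_0)(t)-P(\check f_{n+1}-f_0)+n(\mathbb P_n-P)(\check f_{n+1}-\check f_n).
$$
The first two terms have second moments $\lesssim n^{-2/3}$, by Lemma 3 and exchangeability. The third is bounded by $2n$, so it suffices to study it on $\mathcal E_n$.

For $u\in(0,1]$, let $f^u$ be the step fit that gives weight $u$ to the new observation and weight one to the others. Thus $f^1=\check f_{n+1}$. Fitted values are max–min combinations of finitely many weighted averages, each rational in $u$. Hence $f^u$ is continuous in $u$ and has a limit $f^0$ at zero. Its block partition is locally constant outside a finite set of $u$.

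Put $e_u=y-f^u(t)$. Comparing the weighted objective at $f^u$ and at $\check f_n$ shows that $|e_u|\le|y-\check f_n(t)|$. The same comparison shows that $f^0=\check f_n$ at the old scores.

Therefore $f^0-\check f_n$ is supported in the gap containing $t$ and is bounded by the rise $\iota$ of that gap. Here $\iota=0$ if $t$ is an old score. On $\mathcal E_n$ we have $n|(\mathbb P_n-P)(f^0-\check f_n)|\lesssim L\iota$, and $E[\iota^21_{\mathcal E_n}]\lesssim L/n$. This part contributes $O(L^3/n)$.

Next let $B_u$ be the interval on which $f^u$ takes its value from the block containing $t$, and let $w_u=u+n\mathbb P_n(B_u)$. Differentiating the block average gives
$$
\partial_uf^u=(e_u/w_u)1_{B_u},\qquad\partial_ue_u^2=-2e_u^2/w_u .
$$
If $\mathbb P_n(B_u)=0$, then $e_u=0$. Otherwise $w_u\ge1$, and (6) gives $n|(\mathbb P_n-P)B_u|\lesssim L\sqrt{w_u}$. By Cauchy–Schwarz, on $\mathcal E_n$,
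$$
\{n(\mathbb P_n-P)(f^1-f^0)\}^2\lesssim L^2\int_0^1\frac{e_u^2}{w_u}\,du=\frac{L^2}2(e_0^2-e_1^2)\le L^2\omega_n .
$$
Since $\omega_n\ge0$ always, Lemma 3 proves the first claim. The Efron–Stein inequality gives $\operatorname{Var}(G_n)\le nE(G_n-G_{n-1})^2$, which proves the second. ∎

## D Bias of the remainder

**Proposition 1 (Integrated bias).** *For $0\le Y\le1$ and $n\ge2$, the quantity*
$$
\beta_n:=EG_n=n\{\psi_0-E\check f_n(T_{n+1})\}
$$
*satisfies $|\beta_n|\lesssim L^3n^{1/6}$.*

Throughout the proof we may assume that $n$ exceeds a universal constant.

### D.1 Reduction to a Poisson sample

Using quantiles of $T$, partition $\mathbb R$ into $d\le3n^4$ intervals, each either a single point or of mass at most $n^{-4}$. Replace $T$ by the index of its interval. This changes the ordering of $T_1,\dots,T_{n+1}$, including ties, with probability at most $(n+1)^2n^{-4}$. It therefore changes $\beta_n$ by $O(1/n)$. We may thus assume $T\in\{1,\dots,d\}$, and we call these values *sites*.

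Let $\nu\sim\mathrm{Poisson}(n)$ be independent of the observations. Then $\Pi=\sum_{i\le\nu}\delta_{(T_i,Y_i)}$ is a Poisson process with intensity $\lambda=nP$. With $\check f_0=0$ and $\beta_0=0$,
$$
E(\Pi-\lambda)\check f_\nu=E\beta_\nu+E[(\nu-n)P(\check f_\nu-f_0)].
$$
The last term is $O(n^{1/6})$ by Lemma 3 and Cauchy–Schwarz. Lemma 4 gives $|\beta_j-\beta_n|\lesssim|j-n|Ln^{-1/3}$ for $n/2\le j\le2n$. Other values of $\nu$ contribute an exponentially small amount, because $|\beta_j|\le j$. Hence
$$
|\beta_n-E(\Pi-\lambda)\check f_\nu|\lesssim Ln^{1/6}. \tag{8}
$$

There are at most $d^2$ intervals of sites. For fixed $|h|\le1$ and $v\ge L$, Bernstein's inequality and a union bound give
$$
E\max\big\{|(\Pi-\lambda)h1_I|:\ I\text{ an interval},\ \lambda[h^21_I]\le v\big\}\lesssim\sqrt{vL}. \tag{9}
$$
They also give an event $\mathcal E$ of probability at least $1-n^{-10}$ on which
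$$
\nu\le2n,\qquad|(\Pi-\lambda)I|\lesssim\sqrt{L\lambda(I)}+L\quad\text{for all intervals }I. \tag{10}
$$

### D.2 Margins of level sets

Fix a level $a\in(0,1)$, and let $S(j)=\sum_{i\le\nu:\,T_i\le j}(Y_i-a)$ for $0\le j\le d$. Write $F_i=\check f_\nu(T_i)$. Lemma 1 gives
$$
S(j)\ge\sum_{T_i\le j}(F_i-a), \tag{11}
$$
with equality when $\{i:T_i>j\}$ has the form $\{i:F_i>a'\}$ or $\{i:F_i\ge a'\}$.

Let $\tau^-$ and $\tau$ be the smallest and largest minimizers of $S$. By (11), $\tau^-$ is the last occupied site with fitted value below $a$, or $0$ if there is none. Likewise, $\tau+1$ is the first occupied site with fitted value above $a$, or $d+1$ if there is none.

For a site $t$, let $l_t$ be the largest minimizer of $S$ on $\{0,\dots,t-1\}$. Let $r_t$ be the smallest minimizer on $\{t,\dots,d\}$. Define an interval containing $t$ and a *margin* by
$$
J_t=(l_t,r_t],\qquad W_t=S(r_t)-S(l_t).
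$$
Inside $\Pi[\cdot]$ and $\lambda[\cdot]$, the integration variable is $z=(t,y)$, and we abbreviate
$$
\xi=y-a,\qquad J=J_t,\qquad W=W_t,\qquad W'=W+\xi .
$$

**Lemma 5 (Structure of the margins).**

*(a) For bounded measurable $\Phi$, $E\,\Pi[\Phi(z,J,W)]=E\,\lambda[\Phi(z,J,W')]$.*

*(b) $W_t$ is nondecreasing in $t$, and $W_t>0$ if and only if $\check f_\nu(t)>a$. On $\{W_t>0\}$, the intervals $J_t=(\tau,r_t]$ grow with $t$. On $\{W_t<0\}$, the intervals $J_t=(l_t,\tau^-]$ grow as $t$ decreases.*

*(c) If $W_t>0$ and $s\in J_t$, then $0<W_s\le W_t$ and $J_s\subset J_t$.*

*(d) Let $\theta>0$ and let $\mathcal C$ be a family of intervals. The set $A=\{t:0<W_t\le\theta,\ J_t\in\mathcal C\}$ satisfies $0\le\Pi[\xi1_A]\le\theta$.*

*Proof.* Adding the point $(t,y)$ adds $\xi$ to $S(j)$ for $j\ge t$ and leaves the other values unchanged. So it preserves $J_t$ and replaces $W_t$ by $W_t+\xi$. Part (a) is then the Mecke formula
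$$
E\int\Psi(z,\Pi)\,\Pi(dz)=E\int\Psi(z,\Pi+\delta_z)\,\lambda(dz)
$$
(Last and Penrose, 2017, Theorem 4.1).

We have $W_t=\min_{j\ge t}S(j)-\min_{j<t}S(j)$. This is nondecreasing in $t$, positive exactly when $t>\tau$, and negative exactly when $t\le\tau^-$. Both $l_t$ and $r_t$ are nondecreasing. This proves (b).

Put $r^0=\tau$, and let $r^1<r^2<\cdots$ be the distinct values of $r_t$ for $t>\tau$. On the cell $(r^{j-1},r^j]$ we have $r_t=r^j$, so $J_t$ and $W_t$ are constant there. This gives (c). The sum of $\xi$ over this cell is $S(r^j)-S(r^{j-1})\ge0$. Over the cells with $W_t\le\theta$, these sums telescope to at most $\theta$. Since $A$ is a union of such cells, (d) follows. ∎

For $\theta>0$ and $w\in\mathbb R$, define
$$
h_\theta=\max\{-1,\min(\xi/\theta,1)\},\qquad q_\theta(I)=\lambda[h_\theta^21_I],\qquad c_w=|1\{W'>w\}-1\{W>w\}| .
$$
The set function $q_\theta$ is deterministic and depends on $a$. The indicator $c_w$ records whether adding $z$ moves the margin across $w$.

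**Lemma 6 (Crossings and small margins).** *For $v\ge L$ and $w\in\mathbb R$,*
$$
E\,\lambda\big[|h_\theta|c_w1\{q_\theta(J)\le v\}\big]\lesssim\sqrt{vL}, \tag{12}
$$
$$
\Pr\{\exists t:\ 0<W_t\le\theta,\ v/4\le q_\theta(J_t)\le v\}\lesssim\sqrt{L/v}. \tag{13}
$$

*Proof.* Since $h_\theta$ has the sign of $\xi$,
$$
|h_\theta|c_w=h_\theta(1\{W'>w\}-1\{W>w\})=-h_\theta(1\{W'\le w\}-1\{W\le w\}).
$$
For $w\ge0$, let $I=\{t:W_t>w,\ q_\theta(J_t)\le v\}$. For $w<0$, let $I=\{t:W_t\le w,\ q_\theta(J_t)\le v\}$. By Lemma 5(a), the left side of (12) equals $\pm E(\Pi-\lambda)h_\theta1_I$. By Lemma 5(b), $I$ is empty or is an interval contained in the largest $J_t$ with $t\in I$. Hence $q_\theta(I)\le v$, and (9) proves (12).

If $0<W\le\theta$, then $\int_{-\theta}^{2\theta}c_w\,dw\ge\theta|h_\theta|$. On the event in (13), Lemma 5(c) therefore gives
$$
\frac1\theta\int_{-\theta}^{2\theta}\lambda\big[|h_\theta|c_w1\{q_\theta(J)\le v\}\big]\,dw\ge q_\theta(J_t)\ge v/4 .
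$$
Markov's inequality and (12) prove (13). ∎

### D.3 Large residuals

We will linearize the effect of adding a point on a window of margins of width $\theta$. The next lemma handles points with $|\xi|$ much larger than $\theta$. It is deterministic, and it uses integration over the level $a$.

**Lemma 7 (Large residuals).** *Suppose $\nu\le2n$, $\theta\ge n^{-3}/2$, and $k,v>0$. Call $(z,a)$ admissible if, at level $a$,*
$$
|\xi|>4\theta,\qquad0<W'\le\theta,\qquad\Pi(J)\ge k/4,\qquad q_\theta(J)\le v .
$$
*Then*
$$
\int_0^1\lambda\big[\theta^{-1}|\xi|\,1\{(z,a)\text{ admissible}\}\big]\,da\lesssim v\sqrt n/k .
$$

*Proof.* Fix $z$. The map $a\mapsto W'$ is continuous and piecewise linear, with slope $-1-\Pi(J)$ outside a finite set. It is thus decreasing, and the admissible levels for $z$ have Lebesgue measure at most $4\theta/k$.

For $x\in\{4\theta,8\theta,\dots\}$ with $x\le1$, let $Z_x$ be the set of $z$ having an admissible level with $x<|\xi|\le2x$. The integral is at most $(8/k)\sum_xx\lambda(Z_x)$. There are $O(L)$ values of $x$, so it suffices to prove
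$$
\lambda(Z_x)\lesssim v\big(\sqrt{n/x}+1/x\big). \tag{14}
$$

Let $K=\lceil\sqrt{nx}\rceil$ and $\gamma=x/(4K)$. Let $\mathcal G$ consist of the multiples of $\gamma$ in $[0,1+\gamma]$ and every $K$th term of the sorted list $F_1,\dots,F_\nu$. Then $|\mathcal G|\lesssim\sqrt{n/x}+1/x$. Consecutive elements of $\mathcal G$ are at most $\gamma$ apart, and fewer than $K$ of the $F_i$ lie strictly between them.

For $a'\in\mathcal G$, let $s^+(a')$ be the first occupied site with fitted value at least $a'$, or $d+1$ if there is none. Let $s^-(a')$ be the last occupied site with fitted value at most $a'$, or $0$ if there is none.

Take an admissible $(z,a)$ with $|\xi|>x$. Then $|W_t|\ge|\xi|-\theta>3x/4$. There are two cases.

- Suppose $W_t>0$. Let $a'$ be the first element of $\mathcal G$ strictly above $a$, and let $s=s^+(a')>\tau$. The equality case of (11) gives
$$
S(s-1)-S(\tau)=\sum_{a<F_i<a'}(F_i-a)\le K\gamma=x/4<W_t .
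$$
Hence $s-1<t$, so $s\in(\tau,t]\subset J_t$.

- Suppose $W_t<0$. Let $a'$ be the last element of $\mathcal G$ strictly below $a$, and let $s=s^-(a')\le\tau^-$. Then
$$
S(s)-S(\tau^-)=\sum_{a'<F_i<a}(a-F_i)\le x/4<|W_t| .
$$
Hence $s\ge t$, so $s\in[t,\tau^-]\subset J_t$.

In both cases $s\in J_t$ and $|a-a'|\le x/4$. Moreover, $(s,a')$ is one of at most $2|\mathcal G|$ pairs, and this collection does not depend on $(z,a)$.

For such a pair, define a measure on sites by
$$
\mu(I)=\lambda\{(t',y'):t'\in I,\ |y'-a'|\ge x/2\}.
$$
If $|y'-a'|\ge x/2$, then $|y'-a|\ge x/4\ge\theta$. Thus $\mu(J_t)\le q_\theta(J_t)\le v$. It follows that $z$ belongs to
$$
\big\{(t,y):\ |y-a'|\ge x/2,\ \ \mu([s\wedge t,\,s\vee t])\le v\big\}.
$$
This set depends only on $(s,a')$. Its parts with $t\ge s$ and $t\le s$ each have $\lambda$-measure at most $v$. Hence $\lambda(Z_x)\le4v|\mathcal G|$, which proves (14). ∎

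### D.4 Proof of Proposition 1

By Lemma 5(b),
$$
E(\Pi-\lambda)\check f_\nu=\int_0^1E(\Pi-\lambda)1\{W>0\}\,da . \tag{15}
$$
We split the integrand according to the interval $J$.

**Exceptional levels and short intervals.** The levels with $\lambda\{|y-a|\le n^{-3}\}>1$ have measure at most $2n^{-2}$. They contribute $O(1/n)$ to (15). Call the other levels *regular*.

Let $k_0$ be the smallest power of two that is at least $n^{1/3}$. By Lemma 5(b), $\{t:W_t>0,\ \lambda(J_t)\le k_0\}$ is an interval of $\lambda$-mass at most $k_0$. By (9), it contributes $O(\sqrt L\,n^{1/6})$.

**Classes of longer intervals.** For powers of two $k\in[2k_0,2n]$ and $\theta\in2^{\mathbb Z}$, set
$$
v_k=L\min(kn^{-1/3},n^{1/3}),
$$
$$
\mathcal C_{k,\theta}=\{I:\ k/2<\lambda(I)\le k,\ \ q_{2\theta}(I)<v_k\le q_\theta(I)\}.
$$
Suppose $a$ is regular and $k/2<\lambda(I)\le k$. For $\theta\le n^{-3}$ we have $q_\theta(I)\ge k/2-1\ge v_k$. Also $q_\theta(I)$ is nonincreasing in $\theta$ and at most $k/\theta^2$. So $I$ lies in exactly one class, and that class has
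$$
n^{-3}/2\le\theta\le\sqrt{k/v_k}. \tag{16}
$$
There are $O(L^2)$ pairs $(k,\theta)$ satisfying (16). By (8), it remains to show that for each of them, with $\mathcal C=\mathcal C_{k,\theta}$,
$$
\int_0^1\big|E(\Pi-\lambda)[1\{W>0\}1\{J\in\mathcal C\}]\big|\,da\lesssim Ln^{1/6}. \tag{17}
$$

We use three properties of $\mathcal C$:

- Since $q_\theta\le4q_{2\theta}$, every $I\in\mathcal C$ has $v_k\le q_\theta(I)\le4v_k$.
- On $\mathcal E$, every $I\in\mathcal C$ has $\Pi(I)\ge k/4$.
- An interval nested between two members of $\mathcal C$ belongs to $\mathcal C$.

Let $\chi(w)=\min(w_+/\theta,1)$ and $A_w=\{t:0<W_t\le w,\ J_t\in\mathcal C\}$. Then
$$
1\{W>0\}1\{J\in\mathcal C\}=\frac1\theta\int_0^\theta1_{A_w}\,dw+\chi(W)1\{J\in\mathcal C\}. \tag{18}
$$

**The first term of (18).** By Lemma 5(b) and the third property, each $A_w$ is an interval with $\lambda(A_w)\le k$. By (10), this term contributes to (17) at most
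$$
C\sqrt{kL}\int_0^1\Pr(A_\theta\ne\emptyset,\ \mathcal E)\,da+O(1). \tag{19}
$$
If $k\le n^{2/3}$, then (13) with $v=4v_k$ bounds the probability by $Cn^{1/6}k^{-1/2}$. So (19) is $O(\sqrt L\,n^{1/6})$.

Suppose instead that $k>n^{2/3}$. If $\mathcal E$ holds and $t\in A_\theta$, then (11) gives
$$
\theta\ge W_t\ge\sum_{T_i\in J_t}(F_i-a).
$$
The sum has at least $k/4$ terms, all positive. At least $k/8$ of them therefore lie in $(0,8\theta/k]$. Integrating over $a$, we find that on $\mathcal E$
$$
\int_0^11\{A_\theta\ne\emptyset\}\,da\le\frac8k\sum_{i\le\nu}\int_0^11\{0<F_i-a\le8\theta/k\}\,da\le\frac{128\,n\theta}{k^2}.
$$
By (16), the expression (19) is $\lesssim(n/k)\sqrt{L/v_k}+1\lesssim n^{1/6}$.

**The second term of (18).** By Lemma 5(a),
$$
E(\Pi-\lambda)[\chi(W)1\{J\in\mathcal C\}]=E\lambda[\{\chi(W')-\chi(W)\}1\{J\in\mathcal C\}].
$$
We claim the pointwise bound
$$
\Big|\chi(W')-\chi(W)-\frac\xi\theta1\{0<W'\le\theta\}\Big|\le4|h_\theta|(c_0+c_\theta)+\frac{|\xi|}\theta1\{|\xi|>4\theta,\ 0<W'\le\theta\}. \tag{20}
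$$
If $c_0=c_\theta=0$, then $W$ and $W'$ lie in the same linear piece of $\chi$, and the left side vanishes. Otherwise, note that $\chi(W')-\chi(W)$ lies between $0$ and $h_\theta$, and that the linear term has the same sign. The left side is then at most the larger of their absolute values. Since $|\xi|/\theta\le4|h_\theta|$ when $|\xi|\le4\theta$, (20) follows.

The cancellation occurs in the linear term. By parts (a) and (d) of Lemma 5,
$$
E\lambda\Big[\frac\xi\theta1\{0<W'\le\theta\}1\{J\in\mathcal C\}\Big]=\frac1\theta E\,\Pi[\xi1_{A_\theta}]\in[0,1].
$$
By (12), the first error term in (20) contributes $O(\sqrt{v_kL})=O(Ln^{1/6})$. On $\mathcal E$, Lemma 7 with $v=4v_k$ bounds the integral over $a$ of the second error term by $Cv_k\sqrt n/k\lesssim Ln^{1/6}$. Off $\mathcal E$, that term contributes at most $n\theta^{-1}\Pr(\mathcal E^c)\le1$.

This proves (17), and hence the proposition. ∎

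## E Proof of the remainder bound

*Proof of Theorem 2.* For (i), an affine change of the outcome reduces the claim to $0\le Y\le1$. Lemma 4 and Proposition 1 give $\|G_n\|_2\lesssim L^3n^{1/6}$. Since $\hat f$ and $\check f_n$ agree at the observed scores, (7) and Lemma 3 give
$$
\|(\mathbb P_n-P)(\hat f-f_0)\|_2\lesssim L^3n^{-5/6},\qquad EP(\hat f-f_0)^2\lesssim n^{-2/3}.
$$
Substituting into (3) proves (i).

For (ii) and (iii), let $Y^B$ be $Y$ clipped to $[-B,B]$. Define $\hat f^B$, $f_0^B$, and $R^B_{n,N}$ from the clipped outcomes. The max–min formula and the contraction property of projections give
$$
\sup|\hat f-\hat f^B|\le\max_i|Y_i-Y_i^B|,\qquad P(f_0-f_0^B)^2\le\|Y-Y^B\|_2^2 .
$$
By (2), $R_{n,N}=R^B_{n,N}+\Delta_1+\Delta_2$, where
$$
|\Delta_1|\le2(1-\rho_n)\max_i|Y_i-Y^B_i|,\qquad\|\Delta_2\|_2\le\sqrt{(1-\rho_n)/n}\;\|Y-Y^B\|_2 .
$$

In case (ii), take $B=4bL$. Then $\|Y-Y^B\|_2^2\le4b^2e^{-B/b}=4b^2n^{-4}$. Both error terms have norm $\lesssim b\sqrt{1-\rho_n}\,n^{-3/2}$.

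In case (iii), take $B=n^{1/p}$. Then $\Delta_1=0$ with probability tending to one. Also $\|Y-Y^B\|_2^2\le B^{2-p}E|Y|^p$, so $\|\Delta_2\|_2=O(n^{1/p-1})$.

In each case, applying (i) to $R^B_{n,N}$ completes the proof. ∎

## F Proof of the lower bound

*Proof of Theorem 3.* Let $K=\lceil n^{1/3}\rceil\ge2$, $\delta=1/(4K)$, and $p_j=1/4+(2j-1)\delta$. Let $T$ be uniform on $\{1,\dots,K\}$. For $\sigma\in\{-1,1\}^K$, let $Y$ given $T=j$ be Bernoulli with mean $p_j+\sigma_j\delta$. These means are nondecreasing and lie in $[1/4,3/4]$. Each law therefore belongs to $\mathcal P$ and has $f_0(j)=p_j+\sigma_j\delta$.

Give $\sigma$ the uniform prior. Its coordinates remain independent under the posterior. Let $n_j$ and $N_j$ be the labeled and unlabeled counts at $j$. The prior average of $E\{\widetilde\psi-\widehat\psi(f_0)\}^2$ is at least the expected posterior variance of $\widehat\psi(f_0)$, which equals
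$$
(1-\rho_n)^2\delta^2\sum_{j=1}^KE\Big[\operatorname{Var}(\sigma_j\mid\text{data})\Big(\frac{N_j}N-\frac{n_j}n\Big)^2\Big]. \tag{21}
$$

Given all the scores, let $Q_\pm$ be the two possible probability mass functions of the labels at $j$. The Hellinger affinity for one label is
$$
\sqrt{p_j^2-\delta^2}+\sqrt{(1-p_j)^2-\delta^2}\ge1-6\delta^2 .
$$
Put $s=(1-6\delta^2)^2\ge1/2$. By Cauchy–Schwarz,
$$
E[\operatorname{Var}(\sigma_j\mid\text{data})\mid\text{scores}]=\sum\frac{2Q_+Q_-}{Q_++Q_-}\ge\Big(\sum\sqrt{Q_+Q_-}\Big)^2\ge s^{n_j}.
$$
Since $n\delta^2/K\le1/16$, Jensen's inequality gives $Es^{n_j}\ge s^{n/K}\ge c$.

Under the law tilted by $s^{n_j}$, the count $n_j$ is binomial with success probability $s/(K-1+s)\in[1/(2K),1/2]$. The count $N_j$ remains independent of $n_j$, with unchanged law. Bounding the tilted second moment below by the tilted variance gives
$$
E\Big[s^{n_j}\Big(\frac{N_j}N-\frac{n_j}n\Big)^2\Big]\ge\frac cK\Big(\frac1n+\frac1N\Big).
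$$
Finally, $(1-\rho_n)^2(n^{-1}+N^{-1})=(1-\rho_n)/n$ and $\delta^2\ge n^{-2/3}/64$. Hence (21) is at least $c(1-\rho_n)n^{-5/3}$. ∎
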